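\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\gr}{gr}

\begin{document}

\title{Chirps Minimize the Echo Dimension of Every Delay-Doppler Profile of Area Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of linearly independent echoes that a time-varying channel makes of a signal governs guard overhead, lossless sampling and diversity. We find its minimum over all signals. For every finite delay-Doppler profile, on or off the grid, whose convex hull has area below $1/2$, the minimum is the least number of parallel lines covering the profile. It is attained by a chirp, the carrier of affine frequency division multiplexing (AFDM), with tones and impulses counted as chirps of rate $0$ and $\infty$. The constant $1/2$ is sharp, as an impulse train shows. For $m$-dimensional signal spaces, the minimum is attained by $m$ chirps, possibly of different rates, if the area is below $1/(m(m+1))$. Under an irrationality condition no area restriction is needed. For sufficiently underspread on-grid channels, this gives the exact minimal guard overhead of each profile over all linear waveforms. All results concern exact rank, not conditioning.
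\end{abstract}

\section{Introduction}
A time-varying channel maps an AFDM carrier \cite{afdm} to shifted carriers, and paths on a common line of the delay-Doppler plane give the same shift. Benzine, Bemani, Ksairi and Slock \cite{source} use this compression for channel estimation and sub-Nyquist radar under delay-Doppler sparsity. There and in \cite{gc,journal}, AFDM is compared with OFDM, OTFS or single-carrier modulation. Such comparisons leave open whether some other signal is compressed better than every chirp. This paper answers that question profile by profile, and without a grid.

Several earlier results are close to this one. Kannu and Schniter \cite{ks} characterize optimal pilots for the full rectangular profile. For generic signals of prime length, Lawrence, Pfander and Walnut \cite{lpw} show that the echo dimension is as large as possible. Support inequalities for finite time-frequency representations are given in \cite{kpr}. Square-integrable signals have independent echoes when the profile lies in a lattice \cite{linnell}, and dimension estimates for such signals and general profiles appear in \cite{counting}. Chirps and impulse trains are well known as joint eigenvectors of commuting shifts \cite{hcm,zak}. To our knowledge, none of these works determines the minimal echo dimension for a general profile.

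Two tools are borrowed. The degeneration of modules along a real character comes from Bieri and Strebel \cite{bs} and, for twisted group algebras, from Brookes and Groves \cite{bg}. The counting of leading monomials by the Brunn--Minkowski inequality goes back to Okounkov \cite{okounkov}. We use the latter to prove a noncommutative form of Kushnirenko's bound \cite{kush}, which yields the sharp area threshold.

\subsection{Contributions}
I) For profiles of area below $1/2$, a chirp is shown to have the fewest independent echoes among all nonzero tempered distributions, and this threshold is shown to be sharp. II) For $m$ signals and area below $1/(m(m+1))$, the optimization over all waveforms is reduced exactly to a sumset problem on the real line. III) For prime frame lengths and a separate area condition, a Cauchy--Davenport inequality is obtained for subspaces of every dimension. IV) Under the corresponding area conditions, consequences are drawn for sampling, guard overhead, noiseless identification and diversity.

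\subsection{Notations}
The cardinality of a finite set $A$ is $|A|$. For $A\subset\R^2$, $\ar(A)$ is the area of its convex hull. Sumsets are written $A+B$ and $A-B$, and $\Z_N=\Z/N\Z$. For $\lambda=(\tau,\nu)$ and $\lambda'=(\tau',\nu')$ we put $[\lambda,\lambda']=\nu\tau'-\tau\nu'$. Signal spaces are complex vector spaces.

\section{Background: Chirps and AFDM}
A path $\lambda=(\tau,\nu)$ acts on tempered distributions by $\Pi_\lambda x(t)=e^{\imath2\pi\nu t}x(t-\tau)$. Hence
\begin{equation}\label{eq:rel}
\begin{aligned}
\Pi_\lambda\Pi_{\lambda'}&=e^{-\imath2\pi\tau\nu'}\,\Pi_{\lambda+\lambda'}\\
&=e^{\imath2\pi[\lambda,\lambda']}\,\Pi_{\lambda'}\Pi_\lambda .
\end{aligned}
\end{equation}
The chirp of rate $c\in\R$ and offset $f\in\R$ is $g_{c,f}(t)=e^{\imath2\pi(ct^2/2+ft)}$. We also put $g_{\infty,f}=\delta(t-f)$. Define
\[
b_c(\tau,\nu)=\nu-c\tau,\qquad b_\infty(\tau,\nu)=\tau .
\]
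Then $\Pi_\lambda g_{c,f}$ is a nonzero multiple of $g_{c,f+b_c(\lambda)}$. For finite $c$, $b_c(\lambda)$ is the beat frequency seen after de-chirping.

On a frame of length $N$ with a cyclic prefix, the path $(l,q)\in\Z^2$ acts on $\C^N$ by $(\Pi_{l,q}x)_n=e^{\imath2\pi qn/N}x_{n-l}$. These matrices satisfy \eqref{eq:rel} with $\lambda=(l,q/N)$.

Let $\theta\in\Z^2$ have coprime coordinates. Conjugation by a suitable shift multiplies $\Pi_\theta$ by $e^{\imath2\pi/N}$, so $\Pi_\theta$ has $N$ distinct eigenvalues. We call its eigenvectors \emph{discrete chirps} of direction $\theta$. They can be labelled by $\Z_N$ so that $\Pi_{l,q}$ adds
\[
\varphi_\theta(l,q)=\theta_1q-\theta_2l \pmod N
\]
to the label. For even $N$, the direction $(1,P)$ gives AFDM with $2Nc_1=P$. The directions $(1,0)$ and $(0,1)$ give tones and impulses. For odd prime $N$, every direction gives an AFDM basis or the impulse basis. For composite $N$, some directions give chirps supported on a subgrid.

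\section{System model}
\subsection{Profiles and echo spaces}
A \emph{profile} is a finite nonempty set $A\subset\R^2$. A channel on $A$ maps $x$ to $\sum_{\lambda\in A}\alpha_\lambda\Pi_\lambda x$. The set $A$ can be the actual set of paths, or any set known to contain them.

\begin{definition}[Echo space]
The echo space of a signal space $W$ is $\Pi_AW=\sum_{\lambda\in A}\Pi_\lambda W$. Its dimension is the \emph{echo dimension} of $W$.
\end{definition}

\subsection{Relation to sumsets}
The chirps of rate $c$ with offsets in $B$ have echo dimension $|b_c(A)+B|$. Allowing several rates leads to the following quantity.

\begin{definition}[Chirp cost]
For $m\ge1$, let
\begin{equation}\label{eq:phi}
\Phi_A(m)=\min\sum_i\bigl|b_{c_i}(A)+B_i\bigr| ,
\end{equation}
the minimum being over finite lists of rates $c_i\in\R\cup\{\infty\}$ and sets $B_i\subset\R$ with $\sum_i|B_i|=m$. Put $\Phi_A(0)=0$ and $\kappa(A)=\Phi_A(1)$.
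\end{definition}

Thus $\kappa(A)$ is the least number of parallel lines covering $A$. The function $\Phi_A$ is subadditive, and it is unchanged by invertible affine maps of $A$. Since $|X+B|\ge|X|+|B|-1$ for nonempty finite sets of reals,
\begin{equation}\label{eq:cd}
\Phi_A(m)\ge m+\kappa(A)-1\qquad(m\ge1).
\end{equation}
Equality holds if some $b_c(A)$ is an arithmetic progression with $\kappa(A)$ terms.

\begin{lemma}\label{lem:attain}
Some space spanned by $m$ chirps has dimension $m$ and echo dimension at most $\Phi_A(m)$.
\end{lemma}
\begin{proof}
In an optimal list, translate sets $B_i$ that share a rate until they are disjoint. This gives $m$ distinct chirps. Distinct chirps of finite rate are orthonormal for the mean $\lim_T\frac1{2T}\int_{-T}^T$, and impulses are singular, so the $m$ chirps are linearly independent.
\end{proof}

\section{Optimality of chirps}
\subsection{Off-grid profiles}
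\begin{assumption}\label{ass}
The profile $A$ and the integer $m\ge1$ satisfy at least one of the following conditions.
\begin{itemize}
\item[(a)] $m(m+1)\ar(A)<1$.
\item[(b)] For $\gamma,\gamma'$ in the group generated by $A-A$, the number $[\gamma,\gamma']$ is zero or irrational.
\end{itemize}
\end{assumption}
Condition (a) is an underspread condition with no arithmetic restriction. Condition (b) allows any spread and any $m$, and it holds for almost every profile of a given size.

\begin{theorem}[Chirps minimize the echo dimension]\label{th:main}
Under Assumption~\ref{ass},
\[
\min_{\dim W=m}\dim\Pi_AW=\Phi_A(m),
\]
where $W$ ranges over spaces of tempered distributions. The minimum is attained by a span of $m$ chirps. In particular, if $\ar(A)<1/2$, every nonzero signal has at least $\kappa(A)$ linearly independent echoes, and some chirp has exactly $\kappa(A)$.
\end{theorem}
\begin{proof}
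The upper bound is Lemma~\ref{lem:attain}. The lower bound is proved in Appendix~\ref{app:main}, using Appendix~\ref{app:bezout}.
\end{proof}

The proof deforms $W$ step by step, without increasing the echo dimension, until it behaves like a span of chirps. The only obstruction is a finite-dimensional space invariant under a lattice of shifts. If the lattice has covolume $\Delta$ and the space has dimension $n$, then \eqref{eq:rel} forces $n\Delta\ge1$. The relations among the echoes force $n\Delta\le m(m+1)\ar(A)$. The obstruction does occur at larger areas.

\begin{lemma}[Sharpness]\label{lem:sharp}
For every $m\ge1$ there are a profile with $\ar(A)=1/(2m)$ and a space of dimension $m$ whose echo dimension is smaller than $\Phi_A(m)$.
\end{lemma}
\begin{proof}
Take $A=\{(0,0),(1,0),(0,1/m)\}$. Let $W$ consist of the trains $\sum_kx_k\delta(t-k)$ with $m$-periodic weights. Then $\Pi_AW=W$, whereas $\Phi_A(m)\ge m+1$ by \eqref{eq:cd}.
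\end{proof}

For $m=1$ this signal is the Zak-OTFS carrier \cite{zak}. So $1/2$ is exactly the area at which an OTFS carrier can first beat all chirps, and below it no signal can. For $m\ge2$ the best threshold lies between $1/(m(m+1))$ and $1/(2m)$, and we do not determine it.

\subsection{On-grid profiles}
For $A\subset\Z^2$, the area is now measured in grid units.

\begin{theorem}[Frames of length $N$]\label{th:grid}
Let $A\subset\Z^2$ and $m(m+1)\ar(A)<N$. Every $m$-dimensional subspace of $\C^N$ has echo dimension at least $\Phi_A(m)$. If also $m^2\le N$, equality is attained by a span of $m$ discrete chirps.
\end{theorem}

For prime $N$, the weaker bound \eqref{eq:cd} extends to all dimensions.

\begin{theorem}[Cauchy--Davenport inequality for echoes]\label{th:cd}
Let $N$ be prime. Let $A\subset\Z^2$ be non-collinear with $\kappa(A)^2\ar(A)\le N$. Every nonzero subspace $W\subset\C^N$ satisfies
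\[
\dim\Pi_AW\ge\min\{N,\ \dim W+\kappa(A)-1\}.
\]
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{th:grid} and~\ref{th:cd}]
See Appendix~\ref{app:grid}.
\end{proof}

\section{Application to sampling, guard overhead and diversity}
In the first two corollaries, $A$ is any nonempty subset of the grid $\{0,\dots,L-1\}\times\{-Q,\dots,Q\}$, and $K=2Q+1$. Data occupy an arbitrary subspace $V\subset\C^N$, and the \emph{overhead} is $N-\dim V$. This covers every linear waveform and precoder.

\begin{corollary}[Exact minimal costs]\label{cor:cost}
Let $m(m+1)LK\le N$.
\begin{itemize}
\item[(i)] Over all choices of $m$ independent pilots, the least number of linear samples that determine every echo of these pilots is $\Phi_A(m)$.
\item[(ii)] The least overhead that keeps $m$ independent linear samples free of data, for all channels on $A$, is $\Phi_A(m)$.
\item[(iii)] If $4m(m+1)LK\le N$, the least overhead that makes all data echoes orthogonal to all echoes of $m$ independent pilots is $\Phi_{A-A}(m)$.
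\end{itemize}
Each minimum is attained by discrete chirps, possibly of several directions.
\end{corollary}
\begin{proof}
Let $W$ be the span of the pilots in (i) and (iii), and of the sampling vectors in (ii). The cost in (i) is $\dim\Pi_AW$. The constraint in (ii) is $V\perp\Pi_{-A}W$, and in (iii) it is $V\perp\Pi_{A-A}W$. Apply Theorem~\ref{th:grid}, noting that $\ar(A)<LK$, $\ar(A-A)<4LK$ and $\Phi_{-A}=\Phi_A$.
\end{proof}

We next require the protected samples to identify the channel. An \emph{identification scheme} for $s$ paths consists of a pilot $x$, a data space $V$ and a sampling space $W\perp\Pi_AV$. The projection on $W$ of the noiseless echo of $x$ must determine every channel with at most $s$ paths in $A$. The pilot may interfere with the data, since it can be cancelled once the channel is known.

\begin{corollary}[Identification with unknown support]\label{cor:id}
Let $N$ be an odd prime, $m=\min(2s,|A|)$ and $m(m+1)LK\le N$. Every identification scheme for $s$ paths has overhead at least $\Phi_A(m)$. Some scheme that uses a single AFDM basis, or the impulse basis, has overhead at most $2\Phi_A(m)$.
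\end{corollary}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

With independent Rayleigh gains, white Gaussian noise and coherent detection, the pairwise diversity order of two codewords is the echo dimension of their difference. This is the rank criterion of \cite{tsc}. Theorems~\ref{th:main} and~\ref{th:grid} therefore give a bound that needs no waveform design.

\begin{corollary}[Diversity floor]
In this model, any two distinct finite-energy signals have pairwise diversity order at least $\kappa(A)$, provided that $\ar(A)<1/2$ or Assumption~\ref{ass}(b) holds. The same is true in $\C^N$ if $A\subset\Z^2$ and $2\ar(A)<N$.
\end{corollary}

\section{Examples}
The following values of $\Phi_A$ are the minima over all waveforms whenever Theorem~\ref{th:main} or~\ref{th:grid} applies.

\emph{Type-1 sparsity.} In the terminology of \cite{source}, $A$ is a product of $s_{\rm d}$ delays and $s_{\rm D}$ Doppler shifts. Any rate other than $0$ and $\infty$ gives at least $s_{\rm d}+s_{\rm D}-1$ beat frequencies, so $\kappa(A)=\min(s_{\rm d},s_{\rm D})$. For the full grid, $\Phi_A(m)=m+\min(L,K)-1$. In these cases the optimum is reached by tones or impulses, so the degenerate rates cannot be left out of the theorems.

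\emph{Doppler correlated with delay.} Let $A=\{(l,Pl+j):0\le l<L,\ 0\le j<r\}$ with integers $1\le P\le r<L$. Then $\Phi_A(m)=m+r-1$, and AFDM with parameter $P$ attains it. A single impulse has $L$ independent echoes, and a single tone has $(L-1)P+r$.

\emph{Generic off-grid paths.} For almost every profile of $s\ge2$ paths, no two connecting segments are parallel and Assumption~\ref{ass}(b) holds. Every nonzero signal then has at least $s-1$ independent echoes, whatever the spread.

\emph{Range of validity.} For the frame $N=4096$, $L=30$, $Q=7$ used in \cite{source}, every profile has area at most $406$. Theorem~\ref{th:grid} thus covers all profiles for $m\le2$. Larger $m$ require a smaller area.

\section{Conclusions}
For each profile of area below $1/2$, a chirp has the fewest independent echoes of all signals, and the threshold is exact. Below area $1/(m(m+1))$, the search for the best $m$-dimensional signal space reduces to choosing chirp rates and offsets. These statements hold at zero leakage and do not bound noise amplification. The sharp threshold for $m\ge2$ remains open.

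\appendices
\section{A noncommutative Kushnirenko bound}\label{app:bezout}
For a subgroup $H\subset\R^2$, let $R_H$ be the algebra with basis $z^\gamma$, $\gamma\in H$, in which the $z^\gamma$ multiply as the $\Pi_\gamma$ do in \eqref{eq:rel}. All modules are left modules.

\begin{lemma}\label{lem:bezout}
Let $H$ be a lattice of covolume $\Delta$, and let $\mathcal P$ be a convex polygon with nonempty interior. Let $F=\bigoplus_{i=1}^mR_He_i$ be free. Fix $\beta_1,\dots,\beta_m\in\R^2$, and give the monomial $z^\gamma e_i$ the position $\gamma+\beta_i$. Let the submodule $J$ be generated by $f_1,\dots,f_r$, where all monomials of $f_j$ have positions in a translate $\mathcal P+u_j$. If $n=\dim F/J$ is finite, then
\[
n\Delta\le m(m+1)\ar(\mathcal P).
\]
\end{lemma}

\begin{proof}
Translate $\mathcal P$ so that $0$ is an interior point, and put $a=\ar(\mathcal P)/\Delta$. For $t\ge0$ and $u\in\R^2$, let $R(t,u)$ be the span of the $z^\gamma$ with $\gamma\in H\cap(t\mathcal P+u)$. Put
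\begin{align*}
F(t,u)&=\textstyle\bigoplus_iR(t,u-\beta_i)e_i,\\
J_j(t,u)&=\textstyle\sum_{i\le j}R(t-1,u-u_i)f_i\qquad(t\ge1),
\end{align*}
and $J(t,u)=J_r(t,u)$. By convexity, $J(t,u)\subset F(t,u)$. Each of these families $X$ satisfies
\begin{equation}\label{eq:adm}
\begin{aligned}
z^\gamma X(t,u)&=X(t,u+\gamma) &&(\gamma\in H),\\
X(t,u)&\subset X(t+s,u-sp) &&(s\ge0,\ p\in\mathcal P).
\end{aligned}
\end{equation}
In particular, dimensions are $H$-periodic in $u$. We write $\langle\cdot\rangle$ for the mean over $u$ in a fundamental cell, so that $\langle\dim R(t,u)\rangle=at^2$. For fixed $t$, every family below takes finitely many values on a cell, each on a Borel set.

\emph{Step 1: growth of a family.} Let $X(t,u)\subset R(t,u)$ be subspaces, defined for large $t$, that satisfy \eqref{eq:adm} and are not all zero. Put $k(t)=\langle\dim X(t,u)\rangle$. We claim that there is $\delta\ge0$ such that, for large $t$,
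\begin{equation}\label{eq:growth}
at^2-k(t)=a(2\delta t-\delta^2)+E(t),
\end{equation}
where $E(t)\ge0$ and $E(t)=o(t)$.

Fix a translation-invariant total order on $H$. Let $\Lambda(t,u)$ be the set of leading exponents of nonzero elements of $X(t,u)$. It has $\dim X(t,u)$ elements. Put
\[
\Omega_t=\{y\in\R^2:0\in\Lambda(t,-y)\}\subset t\mathcal P .
\]
The first line of \eqref{eq:adm} gives $\Lambda(t,u)=H\cap(\Omega_t+u)$. Hence $\Omega_t$ has area $\Delta k(t)$. The second line gives $\Omega_t+s\mathcal P\subset\Omega_{t+s}$.

The Brunn--Minkowski inequality \cite{gardner} says that the square root of area is superadditive under addition of nonempty planar sets. For large $t$ the set $\Omega_t$ is nonempty, so
\[
\sqrt{k(t+s)}\ge\sqrt{k(t)}+s\sqrt a .
\]
Thus $t-\sqrt{k(t)/a}$ is eventually nonincreasing, and it is nonnegative. Write it as $\delta+\epsilon(t)$ with $\epsilon(t)\downarrow0$. Then \eqref{eq:growth} holds with $E=a\epsilon\,(2t-2\delta-\epsilon)$.

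\emph{Step 2: a uniform degree bound.} We claim that for some constant $C$, all large $t$ and all $u$,
\begin{equation}\label{eq:sat}
\begin{aligned}
J\cap F(t-C,u)&\subset J(t,u),\\
J+F(t-C,u)&=F .
\end{aligned}
\end{equation}
Let $\|y\|=\min\{t\ge0:y\in t\mathcal P\}$. This function is subadditive and positively homogeneous. Write $F(t)=F(t,0)$ and $J(t)=J(t,0)$. These spaces increase to $F$ and $J$. By \eqref{eq:adm}, multiplication by $z^\gamma$ maps them into $F(t+\|\gamma\|)$ and $J(t+\|\gamma\|)$.

Choose $d>0$ such that every $y\in\R^2$ has some $\gamma\in H$ with $\|\pm(y-\gamma)\|\le d$. Choose $\rho_0$ with $F(\rho_0)+J=F$, and put $\rho=\rho_0+2d+1$. As $F(\rho)$ is finite-dimensional, $J\cap F(\rho)\subset J(C_0)$ for some $C_0$.

Let $w$ be a monomial at a position $y$ with $\|y\|>\rho$. Choose $\gamma\in H$ within distance $d$, in the above sense, of $(1-(\rho-d)/\|y\|)\,y$. Then
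\[
\|y-\gamma\|\le\rho,\qquad\|\gamma\|\le\|y\|-\rho_0-1 .
\]
Hence $w\in z^\gamma F(\rho)$. Since $F(\rho)\subset F(\rho_0)+J(C_0)$, we get
\[
w\in F(\|y\|-1)+J(\|y\|+C_0).
\]
Iterating gives $F(t)\subset F(\rho)+J(t+C_0)$. For an element of $J\cap F(t)$, the summand in $F(\rho)$ lies in $J$, hence in $J(C_0)$. Therefore $J\cap F(t)\subset J(t+C_0)$.

By the first line of \eqref{eq:adm}, it suffices to prove \eqref{eq:sat} when $\|\pm u\|\le d$. For such $u$, the second line gives $F(t-d)\subset F(t,u)\subset F(t+d)$ and $J(t-d)\subset J(t,u)$. So \eqref{eq:sat} holds with $C=C_0+2d$.

\emph{Step 3: counting.} Put $Y(t,u)=J(t,u)+F(t-C,u)$. This family satisfies \eqref{eq:adm}. By \eqref{eq:sat}, $Y(t,u)/J(t,u)\cong F/J$ for large $t$, so
\begin{equation}\label{eq:count}
\langle\dim Y(t,u)\rangle=n+\langle\dim J(t,u)\rangle .
\end{equation}

To evaluate the left side, take the elements of $Y(t,u+\beta_i)$ whose components of index greater than $i$ vanish. Let $X_i'(t,u)\subset R(t,u)$ be the space of their $i$-th components. Then
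\[
\dim Y(t,u)=\textstyle\sum_i\dim X_i'(t,u-\beta_i).
\]
Each $X'_i$ satisfies \eqref{eq:adm} and contains $R(t-C,u)$. Step 1 provides $\delta_i'$ and $E_i'$ for it.

To evaluate the right side, put
\[
X_j(t,u)=\{g\in R(t,u):gf_j\in J_{j-1}(t+1,u+u_j)\}.
\]
These families satisfy \eqref{eq:adm}, and
\[
\frac{J_j(t,u)}{J_{j-1}(t,u)}\cong\frac{R(t-1,u-u_j)}{X_j(t-1,u-u_j)} .
\]
Suppose that $m_0$ of the families $X_j$ vanish identically. Step 1 provides $\delta_j$ and $E_j$ for the others. Now \eqref{eq:count} reads
\begin{multline*}
mat^2-a\sum_i(2\delta_i't-\delta_i'^2)=n+m_0a(t-1)^2\\
+a\sum_j\bigl(2\delta_j(t-1)-\delta_j^2\bigr)+\mathcal E(t),
\end{multline*}
where $\mathcal E(t)=\sum_iE'_i(t)+\sum_jE_j(t-1)$ is nonnegative and $o(t)$. The terms of order $t^2$ give $m_0=m$. Those of order $t$ give $\sum_j\delta_j+\sum_i\delta_i'=m$. What remains is
\[
n+\mathcal E(t)=a\Bigl(\sum_j\delta_j^2+\sum_i\delta_i'^2+2\sum_j\delta_j-m\Bigr).
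\]
All $\delta_j$ and $\delta'_i$ are nonnegative, so the right side is at most $a(m^2+m)$.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{th:main}}\label{app:main}
We use the following identity twice. Let $X$ be a finite nonempty subset of an abelian group $G$. Let $d$ be a finitely supported function from $G$ to the nonnegative integers, and put $B_j=\{y:d(y)\ge j\}$ for $j\ge1$. Then $\sum_j|B_j|=\sum_yd(y)$, and
\begin{equation}\label{eq:layer}
\sum_{g\in G}\max_{x\in X}d(g-x)=\sum_j|X+B_j| .
\end{equation}
Indeed, the maximum is at least $j$ exactly when $g\in X+B_j$.

Translating $A$ changes neither side of the theorem, so assume $0\in A$. Let $\Gamma$ be the group generated by $A$. It is free abelian of finite rank. For a subspace $W$ of an $R_\Gamma$-module, write $AW=\sum_{\lambda\in A}z^\lambda W$.

Let $H\subset\Gamma$ be a subgroup. A \emph{pair of type $H$} consists of an $R_\Gamma$-module $M=\bigoplus_{g\in\Gamma/H}M_g$ with $z^\gamma M_g=M_{g+\gamma}$, and a graded subspace $W\subset M$ with $\dim W\le m$. We prove that every pair satisfies
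\begin{equation}\label{eq:goal}
\dim AW\ge\Phi_A(\dim W).
\end{equation}
For $H=\Gamma$ the grading is trivial. Thus \eqref{eq:goal} covers every vector space with invertible operators satisfying \eqref{eq:rel}, including the tempered distributions and $\C^N$.

We use induction on $\dim W+\operatorname{rank}H$. The case $W=0$ is trivial, so let $W\ne0$.

\emph{Step 1: $H$ lies on a line.} Suppose that $b_c(H)=0$ for some $c$. Then $b_c$ induces a grading of $M$ by $\R$, in which $z^\lambda$ has degree $b_c(\lambda)$. Let $d(y)$ be the dimension of the component of $W$ of degree $y$. Each $z^\lambda$ is injective, so the component of $AW$ of degree $g$ has dimension at least $\max_{\lambda\in A}d(g-b_c(\lambda))$. Now \eqref{eq:layer} gives \eqref{eq:goal}. From here on, assume that $H$ contains two vectors independent over $\R$.

\emph{Step 2: keeping only the relations among echoes.} Choose a homogeneous basis $w_i$ of $W$, of degrees $\gamma_i+H$. Let $\tilde F$ be the free graded $R_\Gamma$-module on generators $\varepsilon_i$ of the same degrees. Let $I$ be the kernel of the map
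\[
\operatorname{span}\{z^\lambda\varepsilon_i:\lambda\in A\}\to M,\qquad z^\lambda\varepsilon_i\mapsto z^\lambda w_i .
\]
Replace $M$ by $\tilde F/R_\Gamma I$, and $W$ by the span of the images of the $\varepsilon_i$. The new module maps to the old one, bijectively on $AW$, and $AW$ contains $W$. So $\dim W$ and $\dim AW$ are unchanged, and $W$ now generates $M$.

Put $e_i=z^{-\gamma_i}\varepsilon_i$. The degree-zero part of $\tilde F$ is $F=\bigoplus_iR_He_i$. Choose a homogeneous basis $h_j$ of $I$, of degrees $\mu_j+H$. Then $M_0=F/J$, where $J$ is generated over $R_H$ by the elements $f_j=z^{-\mu_j}h_j$.

Give $z^\mu\varepsilon_i$ the position $\mu$. Then $z^\gamma e_i$ has position $\gamma-\gamma_i$, and the monomials of $f_j$ have positions in $A-\mu_j$. Also $M_0\neq0$, because all components of $M$ have the same dimension. We keep the notation $e_i$ for the images in $M_0$.

\emph{Step 3: $M_0$ is infinite-dimensional.} Suppose that $n=\dim M_0$ is finite. Taking determinants in \eqref{eq:rel} on $M_0$ gives
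\[
n[\gamma,\gamma']\in\Z\qquad(\gamma,\gamma'\in H).
\]
As $H$ contains two independent vectors, this contradicts Assumption~\ref{ass}(b).

It also shows that $H$ is discrete, by pairing an arbitrary $\gamma\in H$ with those two vectors. So $H$ is a lattice, and its covolume $\Delta$ satisfies $n\Delta\ge1$. Under Assumption~\ref{ass}(a), choose a convex polygon $\mathcal P\supset A$ with nonempty interior and $m(m+1)\ar(\mathcal P)<1$. Lemma~\ref{lem:bezout}, applied with $\dim W\le m$ generators, gives $n\Delta<1$. This is again a contradiction.

\emph{Step 4: choosing a filtration.} For a homomorphism $\chi:\Gamma\to\R$ and $x\in\R$, let $M^{\le x}$ be the span of the $z^\gamma e_i$ with $\gamma\in\Gamma$ and $\chi(\gamma)\le x$. Then $M'=\bigcap_xM^{\le x}$ is a graded submodule. We claim that $M'\ne M$ for some $\chi$ that is nonzero on $H$. The argument is that of \cite{bs}.

Suppose not. Identify $H$ with $\Z^k$, with Euclidean norm $|\cdot|$. For a unit vector $\xi\in\R^k$, extend $\gamma\mapsto\xi\cdot\gamma$ from $H$ to a homomorphism $\chi:\Gamma\to\R$. Then each $e_i$ lies in $M^{\le-1}$. Taking degree-zero parts expresses $e_i$ as a finite combination of elements $z^\gamma e_{i'}$ with $\gamma\in H$ and $\xi\cdot\gamma\le-1$.

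The same expressions satisfy $\xi'\cdot\gamma<-1/2$ for all $\xi'$ near $\xi$. By compactness of the sphere, finitely many expressions serve all unit vectors in this way. Let $\rho$ bound the norms of their exponents.

Let $\mu\in H$ with $|\mu|>\rho^2$. Take the expression of $e_i$ that serves $\mu/|\mu|$, and multiply it by $z^\mu$. This writes $z^\mu e_i$ as a combination of elements $z^{\mu+\gamma}e_{i'}$ with
\[
|\mu+\gamma|^2<|\mu|^2-|\mu|+\rho^2<|\mu|^2 .
\]
By induction on the integer $|\mu|^2$, the elements $z^\mu e_i$ with $|\mu|\le\rho^2$ span $M_0$. This contradicts Step 3 and proves the claim.

Fix such a $\chi$. Since $W$ generates $M$, it is not contained in $M'$. Put $W'=W\cap M'$.

\emph{Step 5: the case $W'\neq0$.} Both $(M',W')$ and $(M/M',W/W')$ are pairs of type $H$ with signal spaces of smaller dimension. The space $AW$ maps onto $A(W/W')$, and the kernel contains $AW'$. By induction and subadditivity,
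\begin{align*}
\dim AW&\ge\Phi_A(\dim W')+\Phi_A(\dim W/W')\\
&\ge\Phi_A(\dim W).
\end{align*}

\emph{Step 6: the case $W'=0$.} Put $v(w)=\inf\{x:w\in M^{\le x}\}$. The sets $\{v\le x\}$ and $\{v<x\}$ are graded subspaces, $\{v=-\infty\}=M'$, and $v(z^\gamma w)=v(w)+\chi(\gamma)$. For a graded subspace $U$, define
\[
\gr U=\bigoplus_{x\in\R}\frac{U\cap\{v\le x\}}{U\cap\{v<x\}}\subset\gr M .
\]
Nonzero vectors with distinct values of $v$ are linearly independent. So if $U$ is finite-dimensional, $v$ takes finitely many values on it, and $\dim\gr U=\dim U-\dim(U\cap M')$.

The space $\gr M$ is an $R_\Gamma$-module, and $A\gr W\subset\gr(AW)$. Hence
\[
\dim\gr W=\dim W,\qquad\dim A\gr W\le\dim AW .
\]
The module $\gr M$ is graded by $(\Gamma/H)\times\R$, with $z^\gamma$ of degree $(\gamma+H,\chi(\gamma))$. The kernel of this degree map is $H'=H\cap\ker\chi$. It has smaller rank than $H$, because $\chi(H)$ is nonzero and torsion-free.

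Split $\gr M$ and $\gr W$ according to the cosets of the image of $\Gamma$ in $(\Gamma/H)\times\R$. After a shift of degrees, each summand is a pair of type $H'$. Induction and subadditivity give $\dim A\gr W\ge\Phi_A(\dim W)$. This proves \eqref{eq:goal}.\qed

\section{Proofs of the on-grid results}\label{app:grid}
\subsection{Proof of Theorem~\ref{th:grid}}
Apply \eqref{eq:goal} to $\C^N$ and the profile $\{(l,q/N):(l,q)\in A\}$. This profile has area $\ar(A)/N$ and the same chirp cost as $A$. The lower bound follows.

For equality, take an optimal list in \eqref{eq:phi} and consider one entry $(c,B)$. Split $B$ along the cosets of $G=b_c(\Z^2)$ and translate the parts into $G$. The cost is unchanged, so assume $B\subset G$.

The kernel of $b_c$ on $\Z^2$ lies in $\Z\theta$ for some $\theta$ with coprime coordinates. Thus $\varphi_\theta$ induces a homomorphism $G\to\Z_N$. Let $d(y)$ count the elements of $B$ above $y\in\Z_N$. Above $g$, the set $b_c(A)+B$ has at least $\max_{\lambda\in A}d(g-\varphi_\theta(\lambda))$ elements. Applying \eqref{eq:layer} to each entry, we obtain directions $\theta_i$ and nonempty sets $B_i\subset\Z_N$ with
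\begin{equation}\label{eq:list}
\sum_i|B_i|=m,\qquad\sum_i|\varphi_{\theta_i}(A)+B_i|\le\Phi_A(m).
\end{equation}

Let $W_i$ be spanned by the discrete chirps of direction $\theta_i$ with labels in $B_i$. Its echo dimension is $|\varphi_{\theta_i}(A)+B_i|$. Every $\Pi_\lambda W_i$ is again spanned by discrete chirps and has the same echo dimension. It remains to choose these shifts so that the sum of the $W_i$ is direct.

Let $P_1,P_2$ be orthogonal projections of ranks $m_1,m_2$ with $m_1+m_2\le m$. The $\Pi_\lambda$ act irreducibly on $\C^N$, so
\[
\frac1{N^2}\sum_{\lambda\in\Z_N^2}\operatorname{tr}(P_1\Pi_\lambda P_2\Pi_\lambda^{*})=\frac{m_1m_2}{N}<1 .
\]
For some $\lambda$ the trace is below $1$, and then the ranges of $P_1$ and $\Pi_\lambda P_2\Pi_\lambda^*$ meet only in $0$. Choosing the shifts one at a time completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:cd}}
We adapt Hamidoune's method of atoms \cite{hamidoune}. Write $\kappa=\kappa(A)\ge2$. Three non-collinear points of $A$ give two differences whose determinant has absolute value between $1$ and $2\ar(A)<N$. Hence $A-A$ generates $\Z_N^2$.

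Call nonzero subspaces $(W,V)$ \emph{separated for $A$} if $V\perp\Pi_AW$. Their \emph{size} is $\dim W+\dim V$. In that case $(V,W)$ is separated for $-A$. If the theorem fails, the largest size is $N-j$ with $j\le\kappa-2$.

Among the couples of largest size for $A$ and for $-A$, choose one with $m=\dim W$ least. Replace $A$ by $-A$ if necessary. Then $m\le\dim V$, so $2m\le N-j$. Maximality gives $\dim\Pi_AW=m+j$.

For any $\lambda$, the couple $(W',V')=(\Pi_\lambda W,\Pi_\lambda V)$ is also separated. Suppose that $W\cap W'\ne0$. The couples
\[
(W\cap W',\,V+V'),\qquad(W+W',\,V\cap V')
\]
satisfy the orthogonality condition, and their sizes add up to $2(N-j)$. The first is separated, so the second has size at least $N-j\ge2m>\dim(W+W')$. Thus $V\cap V'\ne0$, and both couples are separated and of largest size. Minimality of $m$ gives $W'=W$.

Since $W\neq\C^N$ and $A-A$ generates $\Z_N^2$, irreducibility gives $\lambda,\mu\in A$ with $\Pi_\lambda W\ne\Pi_\mu W$. By the previous paragraph these spaces meet only in $0$. So $m+j\ge2m$, and $m\le\kappa-2$. Then $m(m+1)\ar(A)<N$. Theorem~\ref{th:grid} and \eqref{eq:cd} give $j\ge\kappa-1$, a contradiction.\qed

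\subsection{Proof of Corollary~\ref{cor:id}}
Any gain vector on $m$ fixed points of $A$ is a difference of two $s$-sparse vectors. Identification therefore requires $\dim W\ge m$, and Corollary~\ref{cor:cost}(ii) gives the lower bound.

For the upper bound, use \eqref{eq:list} for $-A$. Some entry $(\theta,B)$ satisfies
\[
|B-\varphi_\theta(A)|\le\frac{|B|}{m}\,\Phi_A(m).
\]
A set of fewer than $m$ labels meets fewer than $m^2\le N$ translates of $B$. So we can choose $\lceil m/|B|\rceil\le2m/|B|$ disjoint translates greedily. Let $W$ be spanned by $m$ discrete chirps of direction $\theta$ with labels in their union. Put $V=(\Pi_{-A}W)^\perp$. The overhead is at most $2\Phi_A(m)$.

For prime $N$ and almost every $x\in\C^N$, all minors of the $N\times N^2$ matrix with columns $\Pi_\lambda x$ are nonzero \cite[Theorem~4]{lpw}. Passing to the basis of direction $\theta$ permutes the $\Pi_\lambda$ up to unimodular factors, so the same holds in that basis. For such a pilot $x$, any $m$ columns of the $m\times|A|$ measurement matrix are independent. Two channels with at most $s$ paths in $A$ differ on at most $m$ paths, so they are distinguished.\qed

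\end{document}
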